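# Choosing Orthonormal Frames on Grassmann and Flag Varieties: Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal solutions of the multi-eigenvector problem form an orbit of ${\rm O}(k)$, so solving it means choosing an orthonormal frame. We study the least degree of an algebraic function that returns a real optimal frame for every generic real symmetric $n\times n$ matrix. For $2\le k\le n/2$ this degree is $\binom nk\delta$, where $\delta$ passes through three regimes as $n$ grows. It equals $2^{\lceil k/2\rceil+1}$ if $kn\le 2^{\lceil k/2\rceil}$, it equals the Gram–Schmidt value $2^k$ if $n\ge k^22^k$, and in between it equals $n$ up to factors polynomial in $k$. We prove corresponding results for flags of subspaces of dimension at most $n/2$, and for correspondence analysis.

## 1 Introduction

The Stiefel variety $\mathcal V_{k,n}$ consists of the $n\times k$ matrices $Z$ with $Z^TZ={\rm Id}_k$. Its real points are orthonormal frames, and they serve as coordinates for subspaces and flags. A basic optimization problem in these coordinates is the *multi-eigenvector problem* for a real symmetric matrix $A$:

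$$\max_{Z^TZ={\rm Id}_k}\ {\rm trace}(Z^TAZ).\tag{1}$$

Friedman and Hoşten [4, Theorem 1.1] showed that, for generic $A$, its complex critical set consists of $\binom nk$ copies of ${\rm O}(k)$ and has degree $\binom nk\deg{\rm O}(k)$. For $k=2,\dots,6$ the second factor is $4,16,80,768,9536$; see [1, 2]. They also showed that the optimal projection $ZZ^T$ has algebraic degree $\binom nk$. We ask how far the factor $\deg{\rm O}(k)$ can be lowered if we want one optimal frame and may choose it as we please.

Let $X$ be a smooth irreducible real variety with real points. Let $\sigma$ be a semialgebraic map from a dense open subset of $X(\mathbb R)$ to $\mathbb R^N$. The complex Zariski closure of its graph has dimension $\dim X$. The *degree* of $\sigma$ is the number of points of this closure over a generic point of $X$. We do not require $\sigma$ to be continuous or the closure to be irreducible.

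The *selection degree* of an optimization problem is the least degree of such a map sending the data to a real optimal solution. If the optimum is generically unique and the critical points form an irreducible family, this is the usual algebraic degree [10].

**Theorem 1.1.** *Let $2\le k\le n/2$. The selection degree of (1) is $\binom nk\delta$, where $\delta$ is a multiple of $2^{\lceil k/2\rceil+1}$ and $\delta\le 2^k$. Moreover:*

1. *if $kn\le 2^{\lceil k/2\rceil}$, then $\delta=2^{\lceil k/2\rceil+1}$;*
2. *if $2^{\lceil k/2\rceil}/k<n<k^22^k$, then $n/k^2\le\delta\le 4kn$;*
3. *if $n\ge k^22^k$, then $\delta=2^k$.*

The Gram–Schmidt process gives a selection of degree at most $2^k\binom nk$. It is therefore optimal for large $n$. However, its bound can be beaten, for large $k$, until $n$ reaches $2^k$ up to a polynomial factor. We do not close the gap of $4k^3$ in the middle regime.

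In Section 2, we state the result for flag varieties and give the construction behind the upper bounds. The closest earlier result is due to Reichstein and Youssin [11, Proposition 5.1]. Over an algebraically closed field of constants of characteristic zero, the least degree of a splitting field of a generic quadratic form of rank $k$ is $2^{\lceil k/2\rceil}$. We use the pairing of diagonal entries that appears in their proof. Their count does not involve $n$. The dependence on $n$ in Theorem 1.1 arises because one algebraic function must have a real value at all generic real inputs. The number $2^k$ also occurs as the Euclidean distance degree of $\mathcal V_{k,n}$ [6], but that problem has a unique optimum and leaves nothing to choose.

In Section 3, we prove two lower bounds. The main one attaches a vector bundle to an arbitrary selection and studies its Stiefel–Whitney classes. Cohomological lower bounds for algorithms go back to Smale [12]. Euler classes are applied to multivalued sections in [3], and the Dickson polynomial in our proof is a familiar obstruction in mass partition problems [8]. The second bound uses classical quadratic form theory.

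In Section 4, we deduce Theorem 1.1. We then treat the two other problems in [4] with positive-dimensional critical sets, the isospectral problem and correspondence analysis.

## 2 From Projection Coordinates to Stiefel Coordinates

Fix $0=k_0<k_1<\dots<k_r=k<n$, and set

$$m_i=k_i-k_{i-1},\qquad h=\sum_{i=1}^r\lceil m_i/2\rceil .$$

Let $X={\rm pFl}({\bf k};n)$ be the flag variety in projection coordinates [4, Section 2]. It is smooth and irreducible, and ${\rm SO}(n)$ acts transitively on it. It is the image of the map

$$\varphi:\mathcal V_{k,n}\to X,\qquad Z\mapsto(P_1,\dots,P_r),\qquad P_i=Z_1Z_1^T+\dots+Z_{k_i}Z_{k_i}^T .$$

The columns of $Z$ fall into $r$ *blocks* of sizes $m_1,\dots,m_r$.

**Definition 2.1.** The number $\delta({\bf k};n)$ is the least degree of a real semialgebraic section of $\varphi$ defined on a dense open subset of $X(\mathbb R)$. For the Grassmannian we write $\delta(k;n)$.

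If all $m_i=1$, then $\varphi$ has degree $2^k$ and irreducible source, so $\delta({\bf k};n)=2^k$. Otherwise we have the following result.

**Theorem 2.2.** *Suppose that $k\le n/2$ and that some $m_i\ge2$. Then $\delta=\delta({\bf k};n)$ is a multiple of $2^{h+1}$, and*

$$\min(2^k,\ n/k^2)\ \le\ \delta\ \le\ \min\big(2^k,\ \max(2^{h+1},4kn)\big).$$

*If $kn\le2^h$, then $\delta=2^{h+1}$.*

We will often use a simple remark. If the graph of $\sigma$ lies in a complex constructible set with at most $D$ points over a generic point, then $\deg\sigma\le D$. Indeed, over a dense open subset of the base, taking the closure adds only a set of dimension less than that of the base.

**Lemma 2.3.** *The number $\delta({\bf k};n)$ is unchanged if the frame must also be completed to an $n\times n$ orthogonal matrix. In particular, $\delta(k;n)=\delta(n-k;n)$.*

*Proof.* Forgetting columns does not raise the degree. Conversely, let $H_l$ be the reflection taking $H_{l-1}\cdots H_1e_l$ to $Z_l$. Then $H(Z)=H_k\cdots H_1$ is a rational function of $Z$ whose first $k$ columns are $Z$. Given a section, take a generic real $g\in{\rm SO}(n)$. By transitivity, $Z\mapsto g^{-1}H(gZ)$ is defined on a dense subset of each component of the Zariski closure of its image. Composing with this map does not raise the degree. For the last claim, exchange the first $k$ and the last $n-k$ columns. ∎

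We now construct sections of small degree. The group $G=\{\pm1\}^k$ acts freely on $\mathcal V_{k,n}$ by changing the signs of columns. Apply the Gram–Schmidt process to the vectors $P_ie_l$, where $k_{i-1}<l\le k_i$. For generic $x\in X$ this gives a $G$-orbit $O_x\subset\varphi^{-1}(x)$, which is real when $x$ is real. Hence

$$\delta({\bf k};n)\le2^k.\tag{2}$$

To do better, we rotate the frames in $O_x$ so that many of them coincide. The rotations involve a square root, which need not be real. We arrange that it is real for at least one frame in every real orbit.

**Proposition 2.4.** *If $1\le p\le k-h$ and $2^{k-p}>\dim\mathcal V_{k,n}$, then $\delta({\bf k};n)\le2^{k-p+1}$.*

*Proof.* Since $k-h=\sum_i\lfloor m_i/2\rfloor$, we can choose $p$ disjoint pairs of columns, each inside a block. Let $\gamma_j\in G$ change the signs of both columns of the $j$th pair. Let $\Gamma$ be the group generated by $\gamma_1,\dots,\gamma_p$. Let $\chi_j$ be its character that is $-1$ on $\gamma_j$ and $1$ on the other generators.

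Let $\mathcal P_j$ be the space of polynomials $s(Z)$ of degree less than $2^k$ such that $s(\gamma Z)=\chi_j(\gamma)s(Z)$ for all $\gamma\in\Gamma$. Each $G$-orbit consists of $2^{k-p}$ orbits of $\Gamma$. By interpolation and averaging, the values of $s\in\mathcal P_j$ at representatives of these orbits can be prescribed arbitrarily.

Thus, for fixed $Z$, the tuples $(s_1,\dots,s_p)\in\prod_j\mathcal P_j$ whose product vanishes on all of $GZ$ form a set of codimension $2^{k-p}$. This exceeds $\dim\mathcal V_{k,n}$. So there is a real tuple whose product does not vanish identically on any $G$-orbit.

By compactness, there is a closed interval in $(0,\infty)$ such that every real $G$-orbit has a point at which all $s_j^2$ lie in this interval. Choose a real polynomial $\psi$ with $|\sqrt a\,\psi(a)-1|<1/p$ on the interval. Replace each $s_j$ by $s_j\psi(s_j^2)$, which transforms under $\Gamma$ in the same way. After acting by $\Gamma$ to fix the signs, we find in every real $G$-orbit a point with

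$$|s_j(Z)-1|<1/p\quad\text{for } j=1,\dots,p.\tag{3}$$

Put $\theta=p-1-\sum_js_j$, and define

$$d(Z)=-\prod_{\gamma\in\Gamma}\theta(\gamma Z),\qquad \theta_j^{\pm}(Z)=\prod_{\chi_j(\gamma)=\pm1}\theta(\gamma Z).$$

Then $d=-\theta_j^+\theta_j^-$ for every $j$. Suppose that $Z$ satisfies (3) and that $\gamma$ is a product of $l$ distinct generators. Then $\theta(\gamma Z)$ differs from $2l-1$ by less than $1$. It is negative for $l=0$ and positive otherwise. Hence $d(Z)>0$, and in particular $\theta_j^+(Z)\ne\theta_j^-(Z)$.

For any complex $(Z,y)$ with $y^2=d(Z)$ and all $\theta_j^+(Z)\ne\theta_j^-(Z)$, multiply the $j$th pair of columns of $Z$ by

$$\frac1{\theta_j^+-\theta_j^-}\begin{pmatrix}\theta_j^++\theta_j^-&-2y\\ 2y&\theta_j^++\theta_j^-\end{pmatrix},\qquad j=1,\dots,p.$$

Call the result $\Phi(Z,y)$. These matrices are orthogonal because $(\theta_j^++\theta_j^-)^2+4d=(\theta_j^+-\theta_j^-)^2$. So $\Phi(Z,y)$ is a frame for the same flag as $Z$.

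The element $\gamma_j$ exchanges $\theta_j^+$ and $\theta_j^-$. It therefore negates both the $j$th matrix and the $j$th pair of columns, and it fixes the other matrices and columns. Hence $\Phi(\gamma Z,y)=\Phi(Z,y)$ for all $\gamma\in\Gamma$.

As $Z$ ranges over $O_x$, we obtain at most $2\cdot2^{k-p}$ frames $\Phi(Z,y)$. For generic real $x$, at least one of them is real by (3). The lexicographically first real frame defines a semialgebraic section of degree at most $2^{k-p+1}$. ∎

## 3 Two Lower Bounds

Throughout this section, $\sigma$ is a section of $\varphi$ as in Definition 2.1, and $D$ is its degree. We write $Y\subset\mathcal V_{k,n}$ for the Zariski closure of its image and $Y_x$ for the fiber over $x\in X$.

### 3.1 A bound from topology

All cohomology has coefficients in $\mathbb F_2$. We refer to [9] for Stiefel–Whitney classes.

**Theorem 3.1.** *If $2\le k\le n/2$, then $D\ge\min(2^k,\ n/k^2)$.*

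Let $\mathcal F$ be the real locus of ${\rm pFl}(1,2,\dots,k;n)$. This compact connected manifold parametrizes $k$-tuples of orthogonal lines, and it maps onto $X(\mathbb R)$. Let $\ell_1,\dots,\ell_k$ be its tautological line bundles, and put $x_i=w_1(\ell_i)$. Since $\mathcal F$ is an iterated projective bundle, the monomials

$$x_1^{e_1}\cdots x_k^{e_k},\qquad 0\le e_i\le n-i,\tag{4}$$

form a basis of $H^*(\mathcal F)$.

The real points of $Y_x$ can merge and disappear as $x$ moves, so they need not form a covering space. We work with their linear span inside a bundle of constant rank. Let $\nu(Z)\in\mathbb C^M$ be the vector of all monomials of degree at most $D$ in the entries of $Z$. By interpolation, any $D+1$ or fewer distinct points have linearly independent images under $\nu$.

**Lemma 3.2.** *There are a compact manifold $B$, a map $\beta:B\to\mathcal F$, and a real vector bundle $R\subset B\times\mathbb R^M$ of rank $D$ with the following properties. The map $\beta^*$ is injective on cohomology. The set*

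$$T=\{(b,Z)\in B\times\mathcal V_{k,n}(\mathbb R):\ Z\text{ and }\beta(b)\text{ have the same image in }X,\ \ \nu(Z)\in R_b\}$$

*is compact. Each fiber $T_b$ is nonempty, and the vectors $\nu(Z)$ for $Z\in T_b$ are linearly independent.*

*Proof.* Over a dense open subset of $X$, the map $Y\to X$ is finite and unramified of degree $D$. There, $x\mapsto{\rm span}\,\nu(Y_x)$ is a morphism to the projective Grassmannian ${\rm Gr}(D,M)$, defined over $\mathbb R$. Compose it with ${\rm pFl}(1,\dots,k;n)\to X$. By Hironaka's theorem [5], this rational map becomes a morphism after a sequence of blow-ups with smooth centers defined over $\mathbb R$. Let $B$ be the real locus of the resulting smooth variety. Let $\beta$ be the blow-down, and let $R$ be the pullback of the real tautological bundle.

The map $\beta$ is proper and is a diffeomorphism over a dense open set. So $B$ is compact and $\beta$ has degree one modulo $2$. By Poincaré duality, $\beta^*$ is injective.

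The set $T$ is closed in a compact space. For $b$ outside a proper subvariety, $T_b$ contains the value of $\sigma$. Such $b$ are dense in $B$, because the variety is smooth and irreducible. Hence $T\to B$ is onto. Finally, $R_b$ cannot contain $D+1$ independent vectors. So $|T_b|\le D$, and the vectors $\nu(Z)$ for $Z\in T_b$ are independent. ∎

We keep the notation $\ell_i$ and $x_i$ for pullbacks to $B$. For $I\subseteq[k]$, put $\ell_I=\bigotimes_{i\in I}\ell_i$ and $x_I=\sum_{i\in I}x_i$. Let $\mu$ be the least power of two greater than $k^2/4$, so that $\mu\le k^2/2$. Define

$$f(u)=u^D+w_1(R)u^{D-1}+\dots+w_D(R).$$

**Lemma 3.3.** *For every $I\subseteq[k]$, we have $f(x_I)^\mu=0$ in $H^*(B)$.*

*Proof.* For $(b,Z)\in T$, the matrix $Z^T$ maps $\ell_1\oplus\dots\oplus\ell_k$ isomorphically onto $\mathbb R^k$. The image of $\bigoplus_{i\in I}\ell_i$ defines a continuous map from $T$ to the real Grassmannian ${\rm Gr}(|I|,k)$. Under this map the determinant of the tautological bundle pulls back to $\ell_I$. The Grassmannian has dimension at most $k^2/4<\mu$, so any bundle of rank $\mu$ on it has a nowhere vanishing section. We obtain a nowhere vanishing section $\tau$ of $\ell_I\otimes\mathbb R^\mu$ over $T$.

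Consider the bundle $E=\ell_I\otimes\mathbb R^\mu\otimes R$ on $B$ and the continuous map

$$\xi:T\to E,\qquad \xi(b,Z)=\tau(b,Z)\otimes\nu(Z).$$

For fixed $b$, the vectors $\xi(b,Z)$ are linearly independent by Lemma 3.2. So some linear form on $E_b$ is positive on all of them. Extend it to a continuous section $\lambda$ of $E^*$. The subset of $T$ on which $\lambda(\xi)\le0$ is compact, and its image in $B$ misses $b$. Thus $\lambda(\xi)>0$ over a neighborhood of $b$.

A partition of unity now gives a section of $E^*$ that is positive on all of $\xi(T)$. Every $T_b$ is nonempty, so this section vanishes nowhere. Hence the top Stiefel–Whitney class of $E^*\cong E$ is zero. By the splitting principle, this class is $f(x_I)^\mu$. ∎

*Proof of Theorem 3.1.* Suppose that $D<\min(2^k,n/k^2)$. Choose $j$ with $2^{j-1}\le D<2^j$, so that $1\le j\le k$. Consider the Dickson polynomial

$$\Delta=\prod_{\emptyset\ne I\subseteq[j]}x_I\ \in\ \mathbb F_2[x_1,\dots,x_j].$$

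The $2^j$ linear forms $x_I$ form an additive group. Therefore $\prod_{I'\ne I}(x_I-x_{I'})=\Delta$ for each $I$. Apply Lagrange interpolation at these nodes to $u^a$ and compare coefficients of $u^{2^j-1}$. This gives

$$\sum_{I\subseteq[j]}x_I^a=0\quad(0\le a<2^j-1),\qquad \sum_{I\subseteq[j]}x_I^{2^j-1}=\Delta .$$

The polynomial $u^{2^j-1-D}f(u)$ is monic of degree $2^j-1$. So in $H^*(B)$ we have

$$\Delta=\sum_{I\subseteq[j]}x_I^{\,2^j-1-D}f(x_I).$$

Since $\mu$ is a power of two, Lemma 3.3 gives $\Delta^\mu=0$ in $H^*(B)$. By Lemma 3.2, the same holds in $H^*(\mathcal F)$.

On the other hand, $\Delta^\mu$ is a nonzero polynomial whose degree in each variable is

$$2^{j-1}\mu\ \le\ Dk^2/2\ <\ n/2\ \le\ n-k .$$

It is therefore a nonempty sum of distinct basis monomials (4). This is a contradiction. ∎

**Corollary 3.4.** *Let $k\ge2$ and $n\ge k^22^k$. Consider a program without branching that uses real constants, arithmetic operations and real square roots. If it computes an orthonormal basis of the column span of every generic real $n\times k$ matrix, then it takes at least $k$ square roots.*

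*Proof.* Fix a generic real $n\times k$ matrix $C$, and run the program on $PC$ for $P\in{\rm pGr}(k,n)$. This defines a section of $\varphi$. If the program takes $t$ square roots, then allowing both signs of each root gives at most $2^t$ outputs. So the section has degree at most $2^t$, and Theorem 3.1 applies. ∎

### 3.2 A bound from quadratic forms

We write $W(K)$ for the Witt ring of a field $K$, and an integer $m$ also denotes the class of $m\langle1\rangle$. We use three classical facts in characteristic zero [7, Chapters VI, VII and XI].

* **(F1)** (Pfister) For each power of two $s$, there is a field $K_0\supset\mathbb R$ over which $s\langle1\rangle$ is anisotropic and $2s\langle1\rangle$ is hyperbolic.
* **(F2)** Anisotropic forms remain anisotropic over purely transcendental extensions and, by Springer's theorem, over extensions of odd degree.
* **(F3)** (Springer) Let $L$ be an iterated Laurent series field over $K'$ with value group $\Lambda$. Each class in $\Lambda/2\Lambda$ gives an additive residue map $W(L)\to W(K')$. It sends $\langle a\rangle$ to a form of rank one if the value of $a$ lies in that class, and to zero otherwise. The residue at the zero class fixes forms defined over $K'$.

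**Proposition 3.5.** *If $k\le n/2$ and some $m_i\ge2$, then $2^{h+1}$ divides $D$.*

*Proof.* We realize the generic flag over a Laurent series field and estimate degrees there.

*Step 1: a test flag.* Put $\epsilon_i=0$ if $m_i$ is even. If $m_i$ is odd, choose $\epsilon_i=\pm1$ with $m_i\equiv\epsilon_i\pmod4$. The even numbers $m_i-\epsilon_i$ are not all zero. Let $s$ be the largest power of two dividing all of them, and take $K_0$ as in (F1). With independent variables $a_i$ and $t_{il}$, define

$$q_i=\langle t_{i1},\dots,t_{i,2\lfloor m_i/2\rfloor}\rangle\perp\phi_i .$$

Here $\phi_i=\langle\epsilon_i(1+a_i^2)\rangle$ for odd $m_i$, and $\phi_i=0$ for even $m_i$. Let $N=\sum_i2\lfloor m_i/2\rfloor$ be the number of variables $t_{il}$.

Since $\langle1+a_i^2,1+a_i^2\rangle\cong\langle1,1\rangle$, the form $q_i\perp\langle-t_{i1},-t_{i2},\dots\rangle\perp\phi_i$ has Witt class $2\epsilon_i=2m_i$. It has rank $2m_i$, so it is isometric to $2m_i\langle1\rangle$. As $2k\le n$, the form $q_1\perp\dots\perp q_r$ embeds in $n\langle1\rangle$. This gives a point of $X$ over $K_0(a,t)$ whose blocks carry the forms $q_i$.

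Rotate this point by the Cayley transform of a skew-symmetric matrix with new variable entries $z$. By transitivity it becomes a generic point of $X$. We obtain an embedding of $\mathbb R(X)$ into the iterated Laurent series field $\Omega$ in the $N$ variables $t_{il}$ over $K=K_0(a,z)$.

Over $\Omega$, the generic fiber of $Y\to X$ is the spectrum of a product of fields $L$ whose degrees sum to $D$. Over each of them the flag has a frame, so $q_i\cong m_i\langle1\rangle$ for all $i$. It suffices to show that $2^{h+1}$ divides $[L:\Omega]$ for every such $L$.

*Step 2: ramification.* The field $L$ is an iterated Laurent series field over a finite extension $K'$ of $K$, with value group $\Lambda\cong\mathbb Z^N$. We have $[L:\Omega]=e\,[K':K]$, where $e$ is the index in $\Lambda$ of the subgroup generated by the values of the $t_{il}$.

Fix $i$. By (F3), each nonzero class in $\Lambda/2\Lambda$ contains the values of an even number of the $t_{il}$. So the zero class also contains an even number of them, say $2b_i$. Taking all $i$ together, the values span a subspace of $\Lambda/2\Lambda$ of dimension at most $N/2-\sum b_i$. Hence $2^{N/2+\sum b_i}$ divides $e$.

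The residue at the zero class gives

$$\phi_i+\psi_i=m_i\quad\text{in }W(K'),\tag{5}$$

where $\psi_i$ is a form of rank $2b_i$. Let $J$ be the set of $i$ with $m_i$ odd and $b_i=0$. For $i\in J$, comparing signed discriminants in (5) shows that $1+a_i^2$ is a square in $K'$. So $K'$ contains

$$K''=K\Big(\sqrt{1+a_i^2}:\ i\in J\Big),$$

which has degree $2^{|J|}$ over $K$. Thus $[L:\Omega]$ is divisible by

$$2^{N/2+\sum b_i+|J|}\,[K':K''].$$

Now $\sum b_i+|J|$ is at least the number of odd $m_i$, so the exponent is at least $h$.

*Step 3: the last factor of two.* Suppose that $2^{h+1}$ does not divide $[L:\Omega]$. Then $[K':K'']$ is odd, $b_i=0$ for even $m_i$, and $b_i\le1$ for odd $m_i$. The conic $y^2=1+a^2$ is rational, so $K''$ is purely transcendental over $K_1=K_0(a_i:i\notin J)$. By (F2), anisotropic forms over $K_1$ remain anisotropic over $K'$.

Choose $i$ with $m_i-\epsilon_i\equiv s\pmod{2s}$. If $b_i=0$, then $\phi_i=\epsilon_i$ in $W(K')$. Equation (5) then says that $s\langle1\rangle$ is hyperbolic over $K'$, a contradiction.

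Otherwise $m_i$ is odd, $b_i=1$, $i\notin J$ and $s\ge4$. Since $2s=0$ in $W(K')$, equation (5) becomes

$$(s-1)\langle1\rangle+\langle1+a_i^2\rangle=-\epsilon_i\psi_i .$$

The form on the left has rank $s>2$, so it is isotropic over $K'$. But over $K_0((a_i))$ it is isometric to the anisotropic form $s\langle1\rangle$. Hence it is anisotropic over $K_0(a_i)$, over $K_1$, and over $K'$. This is again a contradiction. ∎

*Proof of Theorem 2.2.* The lower bound is Theorem 3.1, and the divisibility is Proposition 3.5. Let $a\ge h$ be the least integer with $2^a\ge kn$. Then $2^a>\dim\mathcal V_{k,n}$ and $2^{a+1}\le\max(2^{h+1},4kn)$. If $a<k$, Proposition 2.4 with $p=k-a$ gives $\delta\le2^{a+1}$. If $a\ge k$, the same inequality follows from (2). Together with (2), this proves the upper bound. When $kn\le2^h$ we have $a=h$, and divisibility forces $\delta=2^{h+1}$. ∎

**Example 3.6.** We have $\delta(2;n)=4$ for all $n\ge4$, and $\delta(3;n)=8$ for all $n\ge6$. In contrast, $\delta(40;n)=2^{21}$ for $80\le n\le26214$, while $\delta(40;n)=2^{40}$ for $n\ge2^{51}$.

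## 4 Three Optimization Problems

A rule for choosing an optimal frame may use all of the data, and not only the optimal flag. We first show that this does not lower the degree. Recall that the *LO degree* of a smooth affine variety is the number of complex critical points of a generic linear function on it.

**Lemma 4.1.** *Let $\mathcal W\subset\mathbb C^N$ be a smooth irreducible real variety of LO degree $e$ on which $w^Tw$ is constant. Let $\pi:\mathcal W\to X$ be a real morphism. Suppose that the images of the real regular sections of $\pi$ have Zariski dense union. Then the problem*

$$\max\{A^Tw:\ w\in\mathcal W(\mathbb R),\ Z\in\mathcal V_{k,n}(\mathbb R),\ \varphi(Z)=\pi(w)\}$$

*in the unknowns $(w,Z)$, with data $A\in\mathbb R^N$, has selection degree $e\,\delta({\bf k};n)$.*

*Proof.* The variety $\mathcal I=\{(A,w):A\perp T_w\mathcal W\}$ is a vector bundle over $\mathcal W$. It is irreducible of dimension $N$, and it has $e$ points over a generic $A$. For generic $A$, all of these points avoid any given proper subvariety of $\mathcal I$. Choose an optimal $w$ semialgebraically, and apply a section of least degree to $\pi(w)$. This gives a selection of degree at most $e\,\delta({\bf k};n)$.

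Conversely, let $\rho$ be any selection. The Zariski closure of its graph maps to $\mathcal I$. Over a dense open set $\mathcal I^\circ$, all fibers have the same finite size $D$, and $\deg\rho=eD$. Shrink $\mathcal I^\circ$ so that $\rho(A)$ is defined for all of its real points $(A,w)$.

The set $\mathcal W(\mathbb R)$ is a compact submanifold of a sphere centered at the origin. So $w$ is a normal vector at $w$, and maximizing $A^Tw$ is the same as minimizing $\|A-w\|$. By the tubular neighborhood theorem, there is an $\eta>0$ with the following property. If $C$ is a real normal vector at $w$ and $\|C\|<\eta$, then $w$ is the unique maximizer for $A=w+C$.

By the density hypothesis, we can find a real regular section $\iota$, a real point $x_0\in X$, and such a vector $C$ at $\iota(x_0)$, with $(\iota(x_0)+C,\iota(x_0))\in\mathcal I^\circ$. Let $A(x)$ be the sum of $\iota(x)$ and the orthogonal projection of $C$ to the normal space at $\iota(x)$. This is a rational function of $x$, defined at all real points.

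The point $(A(x),\iota(x))$ lies in $\mathcal I^\circ$ for $x=x_0$, and hence for generic $x$. For generic real $x$, uniqueness of the maximizer gives $\rho(A(x))=(\iota(x),\sigma(x))$. Here $\sigma$ is a section of $\varphi$ of degree at most $D$. So $D\ge\delta({\bf k};n)$. ∎

### 4.1 The multi-eigenvector problem

*Proof of Theorem 1.1.* Apply Lemma 4.1 to $\mathcal W=X={\rm pGr}(k,n)$, with the trace inner product and with $\pi$ the identity. We have ${\rm trace}(P^2)=k$, and the LO degree is $\binom nk$ by [4, Corollary 3.4]. Since $P=ZZ^T$ is a polynomial in $Z$, the selection degree of (1) is $\binom nk\delta(k;n)$. The remaining claims are Theorem 2.2 with $r=1$ and $h=\lceil k/2\rceil$. ∎

### 4.2 The isospectral problem

Let $X_0$ be a real diagonal matrix that takes $r+1$ distinct values on consecutive blocks of sizes $m_1,\dots,m_r,n-k$. The following problem is studied in [4, Theorem 3.6]:

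$$\max_{Q^TQ={\rm Id}_n}\ {\rm trace}(AQX_0Q^T).\tag{6}$$

**Theorem 4.2.** *The selection degree of (6) is $\binom{n}{m_1,\dots,m_r,n-k}\,\delta({\bf k};n)$.*

*Proof.* Let $\mathcal W$ be the orbit of $X_0$ under orthogonal conjugation. The function ${\rm trace}(S^2)$ is constant on $\mathcal W$. The spectral projections of $S$ are polynomials in $S$, and they define an isomorphism $\pi:\mathcal W\to X$. A point $S$ is critical exactly when it commutes with $A$. So the LO degree is the multinomial coefficient, as in [4, Theorem 3.5].

A selection of $Q$ gives a selection of $(S,Z)$, so Lemma 4.1 gives the lower bound. For the upper bound, use a completed section from Lemma 2.3 in the first paragraph of the proof of Lemma 4.1. ∎

### 4.3 Correspondence analysis

Let $A$ be a real $n\times n'$ matrix, where $1\le k<n\le n'$. Following [4, Section 5.2], we consider

$$\max_{U^TU=V^TV={\rm Id}_k}\ {\rm trace}(U^TAV).\tag{7}$$

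**Theorem 4.3.** *The selection degree of (7) is $2^k\binom nk\,\delta(k;n)$. In particular, it equals $4^k\binom nk$ if $k\ge2$ and $n\ge k^22^k$.*

*Proof.* The matrices $M=VU^T$ form the variety

$$\mathcal W=\{M:\ M^TM\in{\rm pGr}(k,n),\ MM^TM=M\}.$$

It is a single orbit of ${\rm SO}(n')\times{\rm SO}(n)$, so it is smooth and irreducible. We have ${\rm trace}(M^TM)=k$. Put $\pi(M)=M^TM$. The maps $P\mapsto JP$, for $J\in\mathcal V_{n,n'}(\mathbb R)$, are sections of $\pi$ whose images cover $\mathcal W(\mathbb R)$. The formulas $M=VU^T$ and $V=MU$ identify (7) with the problem in Lemma 4.1.

It remains to compute the LO degree. The map $(U,V)\mapsto M$ is equivariant onto an orbit, hence a submersion. So the critical points on $\mathcal W$ are the images of the critical pairs $(U,V)$. These pairs are characterized by $AV=US$ and $A^TU=VS$ for a symmetric matrix $S$. It follows that $AA^TU=US^2$.

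Let $A$ be generic, with unit singular vectors $u_i,v_i$. After acting by ${\rm O}(k)$, the columns of $U$ are $k$ of the vectors $u_i$. Then $S^2$ is diagonal with distinct nonzero entries. So $S$ is diagonal, and its entries are the corresponding singular values with arbitrary signs. The critical points on $\mathcal W$ are therefore the $2^k\binom nk$ matrices

$$\sum_{i\in I}\pm\, v_iu_i^T,\qquad I\subseteq[n],\ |I|=k .$$

The list in [4, Corollary 5.3] consists of those with all signs positive. Lemma 4.1 and Theorem 2.2 complete the proof. ∎

## References

[1] M. Brandt, J. Bruce, T. Brysiewicz, R. Krone and E. Robeva, *The degree of ${\rm SO}(n,\mathbb C)$*, in Combinatorial Algebraic Geometry, Springer, 2017.

[2] T. Brysiewicz and F. Gesmundo, *The degree of Stiefel manifolds*, arXiv:1909.10085.

[3] M. C. Crabb, *Multivalued sections and self-maps of sphere bundles*, arXiv:2208.09637.

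[4] H. Friedman and S. Hoşten, *Grassmann and flag varieties in linear algebra, optimization, and statistics: an algebraic perspective*, arXiv:2505.15969.

[5] H. Hironaka, *Resolution of singularities of an algebraic variety over a field of characteristic zero*, Ann. of Math. 79 (1964).

[6] Z. Lai, L.-H. Lim and K. Ye, *Euclidean distance degree in manifold optimization*, arXiv:2502.10336.

[7] T. Y. Lam, *Introduction to Quadratic Forms over Fields*, American Mathematical Society, 2005.

[8] P. Mani-Levitska, S. Vrećica and R. Živaljević, *Topology and combinatorics of partitions of masses by hyperplanes*, Adv. Math. 207 (2006).

[9] J. Milnor and J. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

[10] J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim. 20 (2009).

[11] Z. Reichstein and B. Youssin, *Splitting fields of $G$-varieties*, Pacific J. Math. 200 (2001), arXiv:math/9910034.

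[12] S. Smale, *On the topology of algorithms, I*, J. Complexity 3 (1987).
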